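# The optimal exponent of proximal point methods in Banach spaces of given convexity and smoothness

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast a convex function on a Banach space can be minimized by evaluating the resolvent of its subdifferential with bounded parameters. Suppose that the space is $q$-uniformly convex and has smoothness order $s$. For $s\le2$ this means $s$-uniform smoothness. For $s>2$ it is a Hölder-type condition, introduced here, on the derivative of the duality mapping. For deterministic methods, and in the worst case over such spaces, we prove that the optimal exponent of the error is $\min\{2,\max\{1,s+s/q-1\}\}$. Every smaller exponent is attained by a multilevel shrinking projection method, together with strong convergence to a generalized $f$-projection when a minimizer exists. As an application, the optimal exponent in the Schatten class $S_q$, $2<q<\infty$, is $2$.**

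## I. INTRODUCTION

Let $E$ be a uniformly convex and uniformly smooth real Banach space with normalized duality mapping $J$. Let $F:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Minimizing $F$ is the basic zero point problem for a maximal monotone operator: find $u\in E$ with

$$0\in\partial F(u).\tag{1}$$

The proximal point algorithm of Martinet [1] and Rockafellar [2] takes the form

$$x_{n+1}=J_{r_n}x_n,\qquad J_r=(J+r\partial F)^{-1}J.\tag{2}$$

Solodov and Svaiter [3] added a projection step to obtain strong convergence in Hilbert spaces. Banach space versions were given by Kamimura and Takahashi [4] and by Kohsaka and Takahashi [5]. Wu and Huang [7] extended Alber's generalized projection [6] to the generalized $f$-projection; see also [8]. Saewan [9] combined (2) with $f$-projections onto shrinking sets and proved strong convergence when $r_n\to\infty$.

These convergence theorems do not say how much work is needed. A resolvent with a very large parameter almost solves (1) by itself, so the meaningful question is what $N$ resolvents with bounded parameters can achieve. The iteration (2) gives an error $O(1/N)$ in the value of $F$ [10]. In Hilbert spaces, Güler [11] improved this to $O(1/N^2)$.

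Acceleration in other geometries has been studied mainly for Bregman gradient methods. It is known under triangle scaling or bounded distortion assumptions [12], [13]. Dragomir et al. [14] showed that $1/N$ cannot be improved if the Bregman function is chosen together with the objective. Aguirre and Ostrovskii [15] obtained a negative result for the entropy. Hanzely et al. [12] asked for upper and lower bounds when the geometry is fixed.

In this paper we determine the worst-case exponent for the resolvent (2) in terms of the convexity and smoothness of a fixed, known norm. If $E$ is $q$-uniformly convex and has smoothness order $s$ (Definition 1), the exponent for deterministic methods is

$$\alpha(s,q)=\min\Big\{2,\ \max\Big\{1,\ s+\frac sq-1\Big\}\Big\}.\tag{3}$$

Theorem 1 attains every exponent below $\alpha(s,q)$ in every such space, and attains $\alpha(s,q)$ itself if $s\le2$. Theorem 2 constructs norms showing that no larger exponent is valid for the whole class. Thus polynomial acceleration can be guaranteed exactly when $s>2q/(q+1)$, and Güler's exponent exactly when $s\ge3q/(q+1)$.

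For $s\le2$, the upper bound adapts the rate of Nemirovskii and Nesterov [16] to resolvents. The main new points are the range $s>2$ and the lower bound. The lower bounds of Guzmán and Nemirovski [17] concern gradient evaluations and do not transfer to (2), as Theorem 4 shows. The expression $s+s/q-1$ also occurs for high-order methods [18], where the objective is smooth and its derivatives are used. Here the objective is arbitrary and only the norm is smooth.

Our algorithm builds on level methods [19], their acceleration by Lan [20], and acceleration from local minimization [21]. The lower bound uses the resisting oracle technique of [22].

## II. PRELIMINARIES

We write $U$ for the unit sphere of $E$ and $B(y,\rho)$ for a closed ball. For a differentiable convex function $\Psi$, put

$$D_\Psi(x,y)=\Psi(x)-\Psi(y)-\langle x-y,\Psi'(y)\rangle .$$

For $\Psi=\|\cdot\|^2$ this is

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$

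With $\hat x=x/\|x\|$, we have for $x,y\ne0$

$$\phi(x,y)=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\phi(\hat x,\hat y).\tag{4}$$

Let $f:E\to\mathbf R$ be convex and lower semicontinuous, and let $C$ be nonempty, closed and convex. The *generalized $f$-projection* $\Pi_C^fx$ is the minimizer of $\phi(\cdot,x)+2f$ over $C$. The usual positive parameter is absorbed in $f$.

Throughout, $2\le q<\infty$ and $\kappa=1+1/q$. The space $E$ is *$q$-uniformly convex* if its modulus of convexity is at least a positive multiple of $\varepsilon^q$. It is *$s$-uniformly smooth*, $1<s\le2$, if its modulus of smoothness is at most a multiple of $t^s$. The constants in $\lesssim$ and $\asymp$ depend only on the space and the fixed exponents.

*Definition 1:* For $1<s\le2$, we say that $E$ has *smoothness order $s$* if it is $s$-uniformly smooth. For $s>2$, we require that $J$ be Fréchet differentiable on $E\setminus\{0\}$ and that the quadratic forms $Q_x(d)=\langle d,J'(x)d\rangle$ satisfy

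$$Q_x(d)\lesssim Q_y(d)+\min\{\phi(x,y),\phi(y,x)\}^{\gamma}\|d\|^2,\qquad\gamma=1-\frac2s,\tag{5}$$

for all $x,y\in U$ and $d\in E$.

Condition (5) says that, up to a constant factor, $J'$ is Hölder continuous with respect to $\phi$. Hilbert spaces have every order. The normalization of $\gamma$ gives $S_q$ the order $q$ (Theorem 4).

*Lemma 1: (See Xu [23], Xu and Roach [24]).* Let $E$ be smooth.

1) $E$ is $q$-uniformly convex if and only if $\phi(x,y)\gtrsim\|x-y\|^q$ on $U$. In that case $D_{\|\cdot\|^q}(x,y)\gtrsim\|x-y\|^q$ on $E$.
2) $E$ is $s$-uniformly smooth if and only if $\phi(x,y)\lesssim\|x-y\|^s$ on $U$. In that case the same estimate holds on each bounded set.

The two "if" statements follow from the identities $\phi(x,\hat m)+\phi(y,\hat m)=4(1-\|m\|)$, where $x,y\in U$ and $m=(x+y)/2$, and $2(\|x\|-\langle x,Jy\rangle)=\|x\|\phi(\hat x,y)$, where $y\in U$.

*Lemma 2: ([4], [5], [8]).* Let $E$ be uniformly convex and uniformly smooth.

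1) If $\phi(x_n,y_n)\to0$ and one of the sequences is bounded, then $x_n-y_n\to0$.
2) If $u$ minimizes $F$, then $\phi(u,J_rx)\le\phi(u,x)$.
3) If $V=\phi(\cdot,x)+2f$ and $w=\Pi_C^fx$, then $\phi(z,w)\le V(z)-V(w)$ for all $z\in C$.

We also use the following standard fact for a differentiable convex function on the whole space:

$$D_\Psi(x,y)\le A\|x-y\|^2\ \ \forall x,y\quad\Longrightarrow\quad\|\Psi'(x)-\Psi'(y)\|^2\le4A\,D_\Psi(x,y)\ \ \forall x,y.\tag{6}$$

*Remark 1:* Let $s>2$. The forms $Q_x$ depend only on $\hat x$, and (5) with $y$ fixed shows that they are uniformly bounded. On segments avoiding $0$,

$$\phi(x+d,x)=2\int_0^1(1-t)\,Q_{x+td}(d)\,dt.\tag{7}$$

Hence $\phi(x,y)\lesssim\|x-y\|^2$ on $E$. It follows that any smoothness order implies all smaller orders.

Put $\sigma_0=1/144$.

*Lemma 3:* Let $E$ have smoothness order $s>2$. There is $M\ge1$ with the following property. Let $\frac12\le\|y\|\le\frac32$ and $0<\sigma\le\sigma_0$, and suppose that $x$ and $x+d$ belong to $S=\{w:\phi(w,y)\le4\sigma\}$. Then

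$$\phi(x+d,x)\le M\big(Q_y(d)+\sigma^\gamma\|d\|^2\big),\qquad Q_y(d)\le M\big(\phi(x+d,x)+\sigma^\gamma\|d\|^2\big).$$

Proof. The set $S$ is convex. By (4), each $w\in S$ satisfies $\|w\|\ge1/3$ and $\phi(\hat w,\hat y)\le24\sigma$. Apply (5) to $\hat w$ and $\hat y$ in both orders, and use (7). ∎

*Lemma 4:* Let $\Psi$ be even, convex, Fréchet differentiable and bounded on bounded sets, with $\Psi(0)=0$. Suppose that $\{\Psi\le1\}$ is the unit ball of $E$. Then $E$ is smooth and $\phi\asymp D_\Psi$ on $U\times U$. If moreover $s>2$, $\Psi$ is twice Fréchet differentiable, and

$$\Psi''(x)[d,d]\lesssim\Psi''(y)[d,d]+\min\{D_\Psi(x,y),D_\Psi(y,x)\}^\gamma\|d\|^2\qquad(x,y\in U),\tag{8}$$

then $E$ has smoothness order $s$.

Proof. For $y\in U$ put $m(y)=\langle y,\Psi'(y)\rangle$. Convexity gives $1\le m(y)\le\Psi(2y)\lesssim1$. Every functional supporting the unit ball at $y$ is a multiple of $\Psi'(y)$, so

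$$Jx=\|x\|\,\Psi'(\hat x)/m(\hat x).\tag{9}$$

Thus $2D_\Psi(x,y)=m(y)\phi(x,y)$ on $U\times U$.

Assume (8). Then $\Psi''$ is bounded on $U$. For $y\in U$, write $d=ay+e$ with $a=\langle d,Jy\rangle$. Differentiating (9) gives

$$Q_y(d)=a^2+\frac{\Psi''(y)[e,e]}{m(y)}\asymp\langle d,Jy\rangle^2+\Psi''(y)[d,d].$$

The forms $Q_y$ are therefore bounded. By (7) and (6),

$$\|Jx-Jy\|^2\lesssim\min\{\phi(x,y),\phi(y,x)\}.$$

Since $\langle d,Jx\rangle^2\le2\langle d,Jy\rangle^2+2\|Jx-Jy\|^2\|d\|^2$, condition (5) follows from (8). ∎

*Definition 2:* Fix $r>0$. A *call* at $(y,t)$, where $y\in E$ and $0<t\le r$, returns the point

$$v=J_ty=\operatorname{argmin}\Big\{F+\frac1{2t}\phi(\cdot,y)\Big\}$$

and the value $F(v)$. A *resolvent method* is a deterministic rule which chooses each call, and finally an output, from the previous answers. It may use full knowledge of the norm. Only calls are counted.

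Multiplying $F$ by a constant allows us to normalize $r$. Also, the resolvent associated with $\lambda^{-2}F(\lambda\,\cdot)$ is $y\mapsto\lambda^{-1}J_t(\lambda y)$, so lengths can be rescaled.

Take $r=1/2$. Each call provides the affine minorant

$$\ell(w)=F(v)+t^{-1}\langle w-v,Jy-Jv\rangle$$

of $F$. Let $\check F$ be the maximum of the minorants obtained so far. It can only increase during a computation. We call $G=F+P$ *admissible* if $P$ is a known finite sum $\sum_i\mu_i\phi(\cdot,y_i)$ with $\mu_i\ge0$, and we put $\check G=\check F+P\le G$.

The minimizer $v$ of $G+\phi(\cdot,y)$ is obtained by one call, at the pair $(\bar y,t)$ given by

$$2t=\Big(1+\sum_i\mu_i\Big)^{-1},\qquad J\bar y=2t\Big(Jy+\sum_i\mu_iJy_i\Big).$$

The same point minimizes $\ell+P+\phi(\cdot,y)$. Hence, after this call,

$$G(v)+\phi(v,y)\le\check G(w)+\phi(w,y),\qquad\forall w\in E.\tag{10}$$

## III. MAIN RESULTS

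To *solve the problem* $(G,W,\eta)$ means to make calls until one of the returned points $v$ satisfies

$$G(v)\le\check G(w)+\eta,\qquad\forall w\in W.$$

We use the closed convex sets

$$W(y,\rho,\sigma)=\{w:\|w-y\|\le\rho,\ \phi(w,y)\le\sigma\}.$$

The next lemma reduces a problem on such a set to problems on smaller sets.

*Lemma 5:* Let $E$ be $q$-uniformly convex with smoothness order $s$. Let $G$ be admissible, $\frac12\le\|y\|\le\frac32$, $0<\sigma\le\sigma_0$ and $W=W(y,\rho,\sigma)$. Then $(G,W,\eta)$ can be solved by one call, followed by at most one *stage* for each of the numbers $\Gamma=(3/4)^i\sigma$, $i\ge0$, that exceed $\eta$.

For each stage we may choose any real $K\ge2$. The stage solves $O(K)$ problems $(G',W',\Gamma/(8K))$ with $G'$ admissible. The sets $W'$ have centers $y'$ with $\big|\|y'\|-\|y\|\big|\le2\sqrt\sigma$, and either of the following rules may be used:

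(a) $W'=B(y',\rho K^{-\kappa})$;

(b) $W'=W(y',\rho K^{-\kappa},\sigma K^{-3})$, provided that $s>2$ and

$$2MK\rho^2\le\sigma^{2/s}.\tag{11}$$

Proof. Put $G_\Gamma=G+\frac{\Gamma}{4\sigma}\phi(\cdot,y)$. We maintain a point $v$ such that

$$G_\Gamma(v)\le\inf_W\check G+\Gamma.\tag{12}$$

By (10), one call gives (12) with $\Gamma=\sigma$. Once $\Gamma\le\eta$, the problem is solved. It is also solved if $\phi(v,y)>4\sigma$, since (12) then gives $G(v)\le\inf_W\check G$. So we may assume throughout that $v$ lies in the convex set $S=\{w:\phi(w,y)\le4\sigma\}$.

We now describe a stage, which replaces $\Gamma$ by $3\Gamma/4$. At its start, fix the level $\tau=G_\Gamma(v)-\Gamma/2$. Define

$$\Theta(w)=\frac{\|w-y\|^q}{\rho^q}\ \text{ under rule (a)},\qquad\Theta(w)=\frac{\|w-y\|^q}{\rho^q}+\frac{Q_y(w-y)}\sigma\ \text{ under rule (b)}.$$

Repeat the following step:

$$\begin{cases}C=\{w\in W:\check G_\Gamma(w)\le\tau\},\\ z=\operatorname{argmin}_C\Theta,\qquad y'=v+(z-v)/K,\\ v'\text{ is obtained by solving }(G_\Gamma,W',\Gamma/(8K)),\\ \text{replace }v\text{ by }v'\text{ if }G_\Gamma(v')\le G_\Gamma(v)-\Gamma/(8K).\end{cases}\tag{13}$$

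The sets $C$ shrink as calls are made. Stop as soon as $G_\Gamma(v)\le\tau+\Gamma/4$ or $C=\emptyset$. In the first case, $G_\Gamma(v)$ has decreased by $\Gamma/4$. In the second case, for all $w\in W$,

$$G_\Gamma(v)\le\tau+\frac\Gamma2\le\check G(w)+\frac\Gamma4+\frac\Gamma2 .$$

Since $G_{3\Gamma/4}\le G_\Gamma$, both cases give (12) with $3\Gamma/4$.

It remains to count the steps. The point $v$ is replaced at most $2K+1$ times. Consider a step in which it is not replaced and after which $C$ is still nonempty. Let $z^+$ be the new minimizer of $\Theta$, and put

$$w'=v+(z^+-v)/K,\qquad d=w'-y'=(z^+-z)/K.$$

Using convexity and $G_\Gamma(v)>\tau+\Gamma/4$, we get

$$\check G_\Gamma(w')\le\Big(1-\frac1K\Big)G_\Gamma(v)+\frac\tau K<G_\Gamma(v)-\frac\Gamma{4K}<G_\Gamma(v')-\frac\Gamma{8K}.$$

Therefore $w'\notin W'$, and there are two possibilities.

The first is $\|d\|>\rho K^{-\kappa}$, that is,

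$$\|z^+-z\|^q>\rho^q/K.\tag{14}$$

The second occurs only under rule (b): $\|d\|\le\rho K^{-\kappa}$ and $\phi(w',y')>\sigma K^{-3}$. In this case (11) gives $\sigma^\gamma\|d\|^2\le\sigma/(2MK^3)$. Since $w',y'\in S$, Lemma 3 gives $Q_y(d)\ge\sigma/(2MK^3)$, that is,

$$Q_y(z^+-z)\ge\sigma/(2MK).\tag{15}$$

The point $z$ minimizes $\Theta$ over a convex set containing $z^+$. By Lemma 1 and either (14) or (15),

$$\Theta(z^+)-\Theta(z)\ge D_\Theta(z^+,z)\gtrsim1/K.$$

In the other steps $\Theta(z)$ does not decrease. On $W$ we have $0\le\Theta\le1$ under rule (a). Under rule (b), Lemma 3 and (11) give $0\le\Theta\le1+2M$. Hence there are $O(K)$ steps.

Finally, $y'\in S$ and (4) give the bound on $\|y'\|$. ∎

*Theorem 1:* Let $E$ be a $q$-uniformly convex Banach space with smoothness order $s>1$. Let $0<\beta<\alpha(s,q)$; if $s\le2$, the value $\beta=\alpha(s,q)$ is also allowed. Then there is a constant $A$ with the following property. For all $r,R,\eta>0$ there is a resolvent method which, for every proper, convex and lower semicontinuous $F$, returns a point $v$ with

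$$F(v)\le\inf_{\|u\|\le R}F(u)+\eta$$

after at most $1+A\big(R^2/(r\eta)\big)^{1/\beta}$ calls.

Proof. Take $r=1/2$. If $s\kappa\le2$, then $\alpha(s,q)=1$, and we use (2) with $x_0=0$ and $r_n=1/2$. The values $F(x_n)$ do not increase, and the subgradient inequality gives

$$F(x_{n+1})-F(u)\le\phi(u,x_n)-\phi(u,x_{n+1}).$$

Thus $F(x_n)-F(u)\le\|u\|^2/n$, as required.

In the remaining cases, Remark 1 allows us to lower $s$ so that $2<s\kappa\le3$. Then $\alpha=\alpha(s,q)=s\kappa-1$. Choose $c_0\in(0,1)$ such that $\phi(w,y)\le\sigma_0$ whenever $\|y\|\le3/2$ and $\|w-y\|\le c_0$.

We first show that, for $y\ne0$ and $0<\eta\le\|y\|^2$,

$$\big(F,B(y,c_0\|y\|),\eta\big)\ \text{ can be solved with }\ O\big((\|y\|^2/\eta)^{1/\beta}\big)\text{ calls}.\tag{16}$$

By rescaling, assume that $\|y\|=1$. The ball is then $W(y,c_0,\sigma_0)$.

*Case 1: $s\le2$.* Apply Lemma 5 with rule (a). On each ball $W'$, Lemma 1 gives $\phi(\cdot,y')\lesssim K^{-s\kappa}$. This is at most $\Gamma/(8K)$ if $K$ is a sufficiently large multiple of $\Gamma^{-1/\alpha}$. By (10), each subproblem then takes one call. Summing over the stages gives $O(\eta^{-1/\alpha})$ calls.

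*Case 2: $s>2$.* Fix an integer $l\ge1$, on which the constants may now depend. For $K\ge2$ and $0\le j\le l$, put

$$\rho_j=c_1K^{-1/2}K^{l(\kappa-3/s)}K^{-j\kappa},\qquad\sigma_j=\sigma_0K^{-3j},$$

where $0<c_1\le c_0/4$ and $2Mc_1^2\le\sigma_0^{2/s}$. Since $\kappa-3/s\le0$, we have

$$2MK\rho_j^2\le2Mc_1^2K^{-6j/s}\le\sigma_j^{2/s}.$$

So (11) holds for every pair $(\rho_j,\sigma_j)$.

Define $K_0\ge2$ by $c_0K_0^{-\kappa}=\rho_0$. Apply Lemma 5 once with rule (a) and parameter $K_0$. The resulting balls are sets $W(y',\rho_0,\sigma_0)$, which we regard as depth $0$. Then apply Lemma 5 recursively with rule (b) and parameter $K$, down to depth $l$. The sets at depth $j$ have parameters $(\rho_j,\sigma_j)$. The norms of all centers differ from $1$ by at most

$$2\sqrt{\sigma_0}\Big(1+\sum_{j\ge0}K^{-3j/2}\Big)\le\frac12,$$

so every application is permitted.

Put $N=K_0K^l$. The tolerances at depth $l$ are at least $\eta/(8^{l+1}N)$. If

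$$\eta=8^{l+1}N\sigma_l,\tag{17}$$

then each problem at depth $l$ takes one call, by (10). All tolerances are at least $\sigma_l$, so every other problem has $O(\log K)$ stages. The total number of calls is $O(N\log^{l+1}K)$.

The number $N$ is a constant multiple of $K^{3l/(s\kappa)+1/(2\kappa)}$. Hence the right side of (17) is a constant multiple of $N^{-\alpha_l}$, where

$$\alpha_l=s\kappa\,\frac{6l}{6l+s}-1\longrightarrow\alpha\qquad(l\to\infty).$$

Choose $l$ with $\alpha_l>\beta$. For small $\eta$, equation (17) has a solution $K\ge2$, and the number of calls is $O(\eta^{-1/\beta})$. Larger values of $\eta$ can be replaced by a fixed small one. This proves (16).

Next, we pass from (16) to the ball of radius $R$. Make one call at $(0,1/2)$, let $v$ be the answer, and consider

$$C=\{w\in E:\check F(w)\le F(v)-\eta\}.$$

By (10), every $w\in C$ satisfies $\|w\|^2\ge\eta$. As long as $C$ meets $B(0,R)$, let $z$ be its point of least norm. Solve $(F,B(z,c_0\|z\|),\eta/2)$, and replace $v$ by the solution if that lowers $F(v)$.

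The new set $C$ is contained in the old one and misses $B(z,c_0\|z\|)$. By Lemma 1, the next point of least norm satisfies $\|z^+\|^q\ge(1+c)\|z\|^q$ for a constant $c>0$. The norms of the centers therefore grow geometrically within $[\sqrt\eta,R]$. By (16), the total cost is $O((R^2/\eta)^{1/\beta})$.

At termination, every $u\in B(0,R)$ satisfies $F(u)\ge\check F(u)>F(v)-\eta$. ∎

For the lower bound we need a norm which resists motion in the first coordinate that a method has not yet discovered. It cannot resist equally in all coordinates at once, since that would destroy its smoothness. The next lemma uses smoothed maxima to switch the resistance from one coordinate to another.

Write $|\cdot|$ for the norm of $\ell_2$. For $x=(x_j)$ with $x_j\in\ell_2$, put $\|x\|_p=(\sum_j|x_j|^p)^{1/p}$. Derivatives are measured with respect to $\|\cdot\|_q$.

*Lemma 6:* Let $s>2q/(q+1)$. There are integers $n_l\asymp2^l$, sets $I_l\subset\{1,\dots,n_l\}$ of cardinality $2^l$ with $n_l\in I_l$, and convex $C^2$ functions $h_l$ on $(\ell_2)^{n_l}$, depending only on the numbers $|x_j|$, such that the following hold uniformly in $l$.

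1) If $k\in I_l$, $x_j=0$ for $j>k$, and $|x_j|\ge18(k-j)$ for $j<k$, then $\nabla_kh_l(x)=x_k/\sqrt{1+|x_k|^2}$.
2) $\|h_l''(x)\|\lesssim1$ and $\|h_l''(x)-h_l''(y)\|\lesssim D_{h_l}(x,y)^{1/3}$.
3) If $s\le2$, then $D_{h_l}(x,y)\lesssim\|x-y\|_q^s$.

Proof. Choose $a<1$ so close to $1$ that

$$4^a\ge3,\qquad a>1-\frac1q,\qquad\frac{2a}{2a-1+1/q}\le s.\tag{18}$$

Put $n_0=1$ and

$$m_l=\lceil2^{al}\rceil,\quad n_{l+1}=2n_l+m_l,\quad T_l=4^{al},\quad\omega_l=\frac{T_l}{n_{l+1}},\quad\varepsilon_l=\frac{n_{l+1}^{2-2/q}}{T_l}.$$

Then $n_l\asymp2^l$, $\omega_l\gtrsim1$, and $\varepsilon_l\asymp4^{-l(a-1+1/q)}$ decays geometrically. On any block of at most $n_{l+1}$ coordinates, define

$$g_l(x)=\sum_j\Big(\sqrt{|x_j|^2+\omega_l^2}-\omega_l\Big).$$

This function satisfies $\|x\|_1-T_l\le g_l(x)\le\|x\|_1$. Hölder's inequality gives $\|g_l''\|\le\varepsilon_l$.

Let $\chi$ vanish on $(-\infty,-1]$ and satisfy $\chi''(t)=(1-|t|)_+$. Then $\chi(t)=t$ for $t\ge1$, and $t_+\le\chi(t)\le t_++1$ for all $t$.

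Put $h_0(x)=\sqrt{1+|x|^2}-1$ and $I_0=\{1\}$. Split $x\in(\ell_2)^{n_{l+1}}$ into consecutive blocks $x',x^\circ,x''$ of lengths $n_l,m_l,n_l$, and define

$$\begin{aligned}f_1(x)&=h_l(x'),\qquad f_2(x)=g_l(x',x^\circ)+h_l(x'')-4T_l,\\ h_{l+1}&=f_2+T_l\,\chi\Big(\frac{f_1-f_2}{T_l}\Big)-T_l.\end{aligned}\tag{19}$$

Let $I_{l+1}$ consist of the copies of $I_l$ in the first and last blocks.

The last expression in (19) is convex and nondecreasing in $(f_1,f_2)$, and its two partial derivatives sum to $1$. By induction, $h_l$ is convex and $|\nabla_jh_l|\le1$ for all $j$. Moreover $h_{l+1}$ lies between $\max\{f_1,f_2\}-T_l$ and $\max\{f_1,f_2\}$. Since $9T_l\le3T_{l+1}$, induction gives

$$\|x\|_1-3T_l\le h_l(x)\le\|x\|_1.\tag{20}$$

We prove 1) by induction. Suppose that $k$ lies in the first block. Then $x^\circ=x''=0$, and (20) gives $f_1-f_2\ge T_l$. So $\nabla h_{l+1}(x)=\nabla f_1(x)$. Suppose that $k$ lies in the last block. Then $\|x^\circ\|_1\ge9m_l^2\ge9T_l$, whence

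$$f_2\ge\|x\|_1-8T_l\ge f_1+T_l.$$

So $\nabla h_{l+1}(x)=\nabla f_2(x)$. In both cases the induction hypothesis applies to the block containing $k$.

To prove 2), put $t=(f_1-f_2)/T_l$, $\pi=\chi'(t)$ and $\nu=f_1'-f_2'$. Then $\|\nu\|\le2n_{l+1}^{1-1/q}$ and

$$h_{l+1}''=\pi f_1''+(1-\pi)f_2''+T_l^{-1}\chi''(t)\,\nu\otimes\nu.\tag{21}$$

Thus $\sup\|h_{l+1}''\|\le\sup\|h_l''\|+5\varepsilon_l$, which gives the first bound.

For the second bound, let subscripts $x,y$ denote evaluation. We have

$$D:=D_{h_{l+1}}(x,y)=T_lD_\chi(t_x,t_y)+\pi_yD_{f_1}(x,y)+(1-\pi_y)D_{f_2}(x,y).\tag{22}$$

The function $\chi$ satisfies

$$(\chi'')^2\le2\min\{\chi',1-\chi'\},\qquad|\chi'(t)-\chi'(u)|+|\chi''(t)-\chi''(u)|\lesssim D_\chi(t,u)^{1/3}.\tag{23}$$

The first inequality is a direct computation. The estimate for $\chi'$ follows from (6) and $0\le\chi'\le1$. For $\chi''$, put $e=|\chi''(t)-\chi''(u)|$. Since $\chi''$ is nonnegative and $1$-Lipschitz, it is at least $e/2$ on an interval of length $e/2$ between $t$ and $u$. Hence $D_\chi(t,u)\ge e^3/16$.

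We also need

$$\|g_l''(x)-g_l''(y)\|\lesssim\varepsilon_lD_{g_l}(x,y)^{1/3}.\tag{24}$$

To see this, let $\psi(x)=\sqrt{|x|^2+\omega^2}$ on $\ell_2$ and let $\theta_x=(x,\omega)/\psi(x)$. The operator $\omega\psi''(x)$ is a Lipschitz function of the unit vector $\theta_x$, and $D_\psi(x,y)=\frac12\psi(x)|\theta_x-\theta_y|^2$. Therefore

$$\|\psi''(x)-\psi''(y)\|\lesssim\omega^{-1}\min\big\{1,(D_\psi(x,y)/\omega)^{1/2}\big\}.$$

This proves 2) for $h_0$, and Hölder's inequality gives (24).

Suppose that the second bound in 2) holds for $h_l$ with constant $A_l$. We compare (21) at $x$ and at $y$.

* Changing $f_1''$ and $f_2''$, with weights $\pi_y$ and $1-\pi_y$, contributes at most $(A_l+O(\varepsilon_l))D^{1/3}$. This follows from (22), (24) and the concavity of the cube root.
* Changing $\pi$ and $\chi''(t)$ contributes $O((D/T_l)^{1/3})$, by (22) and (23).
* By (6), (22) and (23), we have $\chi''(t_y)\|\nu_x-\nu_y\|\lesssim\min\{n_{l+1}^{1-1/q},D^{1/2}\}$. So changing $\nu$ contributes $O(\varepsilon_lD^{1/3})$.

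Hence $A_{l+1}\le A_l+O(\varepsilon_l+T_l^{-1/3})$, and the numbers $A_l$ are bounded.

Finally, we prove 3). For each $i\ge0$ there is a function $\tilde h$ with

$$|\tilde h-h_l|\le3T_i,\qquad\|\tilde h''\|\lesssim\varepsilon_i.$$

If $i\ge l$, take $\tilde h=g_i$. If $i<l$, replace $h_i$ by $g_i$ and continue the recursion (19). Each of $f_1,f_2$ contains only one copy of the previous function, so the uniform error does not grow. The bound on $\tilde h''$ follows from (21). Consequently,

$$D_{h_l}(x+d,x)\le h_l(x+d)+h_l(x-d)-2h_l(x)\lesssim T_i+\varepsilon_i\|d\|_q^2.$$

For $\|d\|_q\ge1$, choose $i$ with $T_i/\varepsilon_i\asymp\|d\|_q^2$. The right side is then comparable to $\|d\|_q^{2a/(2a-1+1/q)}$, which is at most $\|d\|_q^s$ by (18). For $\|d\|_q\le1$, use 2). ∎

*Theorem 2:* Let $2q/(q+1)<s\le3q/(q+1)$. There are an equivalent norm on $\ell_q(\ell_2)$, which is $q$-uniformly convex and has smoothness order $s$, and a constant $c>0$ with the following property. For all $r,R>0$ and every resolvent method making at most $N\ge1$ calls, there is a proper, convex and lower semicontinuous $F$, with a minimizer of norm at most $R$, for which the output $x$ satisfies

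$$F(x)-\min F\ge\frac{cR^2}{r\,N^{\alpha(s,q)}\log^2(N+1)}.$$

In the Hilbert space $\ell_2$, the same statement holds with right side $cR^2/(rN^2)$.

Proof. We first construct the norm. Divide the coordinates of $\ell_q(\ell_2)$ into one distinguished coordinate and blocks $x^{(l)}$ of length $n_l$, $l\ge1$. Put $\delta_l=c_2n_l^{-\kappa}$, where $c_2\in(0,1]$ is chosen below, and define

$$\Psi(x)=\|x\|_q^q+\sum_{l\ge1}\Psi_l(x),\qquad\Psi_l(x)=l^{-2}\delta_l^s\big(h_l(x^{(l)}/\delta_l)-h_l(0)\big).$$

Each $\Psi_l$ is convex and nondecreasing in every $|x_j|$, and it vanishes at $0$ together with its derivative. Lemma 6 gives

$$D_{\Psi_l}(x,y)\lesssim l^{-2}\|x-y\|_q^{\min\{s,2\}},$$

uniformly in $c_2$. So $\Psi$ is Fréchet differentiable and bounded on bounded sets. The norm with unit ball $\{\Psi\le1\}$ satisfies

$$\|x\|_q\le\|x\|\le\Lambda\|x\|_q,$$

where $\Lambda$ does not depend on $c_2$. Fix $c_2=1/(72\Lambda)$.

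The first term of $\Psi$ gives $D_\Psi(x,y)\gtrsim\|x-y\|_q^q$. By Lemmas 1 and 4, the new norm is $q$-uniformly convex, and it is $s$-uniformly smooth if $s\le2$.

Suppose that $s>2$. Then $s\le\min\{3,q\}$, so $\gamma\le\min\{1/3,1-2/q\}$. The function $\Psi$ is $C^2$, and we check (8). Since $s\gamma=s-2$, Lemma 6 gives

$$\|\Psi_l''(x)-\Psi_l''(y)\|\lesssim l^{-2}\delta_l^{s-2}\big(l^2\delta_l^{-s}D_\Psi(x,y)\big)^\gamma=l^{-2+2\gamma}D_\Psi(x,y)^\gamma.$$

These bounds are summable, and $x$ and $y$ may be exchanged. The second derivative of $\|\cdot\|_q^q$ is comparable to $\sum_j|x_j|^{q-2}|d_j|^2$, and

$$\sum_j|x_j|^{q-2}|d_j|^2\lesssim\sum_j|y_j|^{q-2}|d_j|^2+\|x-y\|_q^{q-2}\|d\|_q^2.$$

Together with $D_\Psi(x,y)\gtrsim\|x-y\|_q^q$, this proves (8). By Lemma 4, the norm has order $s$.

Next, we construct $F$. By rescaling, assume that $R=2\Lambda$. Choose $l$ with $2^{l-1}\le N<2^l$. Write $n=n_l$, $\delta=\delta_l$, $b=18R\delta$ and $b_j=b(2n-j)$.

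Fix a vector $e_0$ in the distinguished coordinate with $|e_0|=1$. We shall choose vectors $e_j$ with $|e_j|=1$, supported on the $j$th coordinate of block $l$. Define

$$F\Big(e_0+\sum_{j=1}^n\xi_je_j\Big)=\lambda\max_{1\le j\le n}(b_j-\xi_j)\qquad(0\le\xi_j\le b_j),$$

and $F=+\infty$ elsewhere. The number $\lambda>0$ is specified below. We have $\min F=0$. Since $2bn^\kappa=1$, every point of the domain has norm between $1$ and $R$.

Let $v$ be a point of the domain and let $k\in I_l$. By (9), $\langle e_k,Jv\rangle>0$ whenever $\xi_k>0$. Suppose more precisely that

$$\xi_k>b,\qquad\xi_j\ge b(k-j)\ \ (j<k),\qquad\xi_j=0\ \ (j>k).\tag{25}$$

Then part 1) of Lemma 6 applies to $v^{(l)}/(\delta\|v\|)$, whose $k$th coordinate has length at least $1$. By (9),

$$\langle e_k,Jv\rangle\ge c_3l^{-2}\delta^{s-1}\tag{26}$$

for a constant $c_3>0$. Put $\lambda=c_3l^{-2}\delta^{s-1}/(2r)$.

Let $k_1<\dots<k_{2^l}=n$ be the elements of $I_l$, and put $k_0=0$. Consider the $i$th call $(y_i,t)$, and write $k=k_i$. For $k_{i-1}<j\le k$, choose $e_j$ so that it is annihilated by $Jy_1,\dots,Jy_i$. This is possible because $\ell_2$ is infinite dimensional. Define $F_i$ in the same way as $F$, using only the indices $j\le k$. Answer the call with the minimizer $v$ of $F_i+\phi(\cdot,y_i)/(2t)$ and the value $F_i(v)$.

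We claim that the coefficient $\xi_k$ of $v$ is at most $b$. Suppose that $\xi_k>b$. Decreasing $\xi_k$ decreases the term $\phi(\cdot,y_i)/(2t)$ at the positive rate $\langle e_k,Jv\rangle/t$. Since $v$ is a minimizer, the index $k$ must attain the maximum in $F_i(v)$. Thus $\xi_j\ge\xi_k+b(k-j)$ for $j<k$, and (25) holds. By (26), the rate of decrease is at least $2\lambda$, while $F_i$ increases at rate at most $\lambda$. This contradiction proves the claim.

It follows that $F_i(v)\ge\lambda b_{k+1}$. Therefore $F(v)=F_i(v)$, however the later vectors are chosen. Those vectors will be annihilated by $Jy_i$. So deleting the coordinates $j>k$ from a point $w$ of the domain of $F$ gives a point $\bar w$ with

$$F_i(\bar w)\le F(w),\qquad\phi(\bar w,y_i)\le\phi(w,y_i).$$

Hence $v$ is the correct answer for the final function $F$.

After at most $N<2^l$ calls, the vector $e_n$ has not been chosen. Choose the remaining vectors so that they are annihilated by all $Jy_i$, with $e_n$ also orthogonal to the corresponding coordinate of the output $x$. Then either $F(x)=+\infty$ or $x$ has $\xi_n=0$. In both cases,

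$$F(x)\ge\lambda bn\gtrsim r^{-1}l^{-2}n\delta^s\gtrsim r^{-1}l^{-2}n^{1-s\kappa}.$$

Since $n\asymp N$, this is the required bound.

For the Hilbert space $\ell_2(\ell_2)$, use the same argument with $n=N+1$, $k_i=i$, $b=n^{-3/2}$, $\lambda=b/r$ and $R=3$. Here $\langle e_k,Jv\rangle=\xi_k$, which again forces $\xi_k\le b$. The error is at least $\lambda bn=1/(rn^2)$. ∎

Combining the two theorems gives the following corollary.

*Corollary 1:* Let $s>1$ and $2\le q<\infty$. Consider the numbers $\beta>0$ such that, in every $q$-uniformly convex space of smoothness order $s$, resolvent methods with $N$ calls can guarantee an error $O(R^2/(rN^\beta))$ for all $F$ having a minimizer of norm at most $R$. Their supremum is $\alpha(s,q)$.

Proof. Theorem 1 shows that the supremum is at least $\alpha(s,q)$. For $2<s\kappa\le3$, the reverse inequality is Theorem 2. For $s\kappa>3$, use $\ell_2$. For $s\kappa\le2$, use the spaces of Theorem 2 with orders $s'\downarrow2/\kappa$; all of them have order $s$. ∎

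*Remark 2:* Suppose that $E$ is $q$-uniformly convex and that $J'$ is Hölder continuous on $U$ in the usual sense, with exponent $\theta\in(0,1]$. By Lemma 1, condition (5) holds with $\gamma=\theta/q$. Theorem 1 then gives every exponent below $\min\{2,(q+2+\theta)/(q-\theta)\}$.

## IV. APPLICATIONS

### A. Strong convergence for the convex minimization problem

The accelerated rate is compatible with strong convergence to the limit obtained in [9], and the resolvent parameters can remain bounded.

*Theorem 3:* Let $E$ be $q$-uniformly convex with smoothness order $s>1$, let $0<\beta<\alpha(s,q)$, and let $r>0$. Let $F$ be proper, convex and lower semicontinuous, with $Z=(\partial F)^{-1}0\ne\emptyset$. Let $f:E\to\mathbf R$ be convex and lower semicontinuous, and let $x\in E$. Then one can generate a sequence $\{x_n\}$, with $x_n$ available after $n$ calls, such that $\{x_n\}$ converges strongly to $\Pi_Z^fx$ and

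$$F(x_n)-\min F=O(n^{-\beta}).$$

The constant may depend on $F$, $f$, $x$ and $r$.

Proof. Put $C_1=E$, and define

$$\begin{cases}w_k=\Pi^f_{C_k}x,\\ C_{k+1}=\{z\in C_k:\phi(z,J_rw_k)\le\phi(z,w_k)\}.\end{cases}$$

This is a case of the scheme of [9] with a constant parameter, and its convergence follows by the same argument, which we recall. By Lemma 2, the closed convex sets $C_k$ contain $Z$. For the coercive function $V=\phi(\cdot,x)+2f$, the values $V(w_k)$ increase and are at most $\min_ZV$. Also $\phi(w_m,w_k)\le V(w_m)-V(w_k)$ for $m\ge k$. So $\{w_k\}$ converges strongly to some $w$.

Since $\phi(w_{k+1},J_rw_k)\le\phi(w_{k+1},w_k)\to0$, we have $J_rw_k\to w$. The subgradients $(Jw_k-JJ_rw_k)/r$ tend to $0$, so $w\in Z$. Finally, $V(w)\le\min_ZV$, and hence $w=\Pi_Z^fx$.

Now fix $\beta'\in(\beta,\alpha(s,q))$. Let $v_k$ be the output of Theorem 1, with exponent $\beta'$, for the function $F+2^{-k}\phi(\cdot,w_k)$, with $R=k$ and $\eta=2^{-k}/k$. As in Section II, each resolvent of this function takes one call for $F$. For $k\ge\|w\|$,

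$$F(v_k)-\min F+2^{-k}\phi(v_k,w_k)\le2^{-k}\big(\phi(w,w_k)+1/k\big).$$

Therefore $F(v_k)-\min F=o(2^{-k})$, and $v_k\to w$ by Lemma 2.

Computing $v_1,\dots,v_{k+1}$ takes $O((k^32^k)^{1/\beta'})=O(2^{k/\beta})$ calls. Take for $x_n$ the last $v_k$ completed within $n$ calls, or $x$ if there is none. ∎

### B. Convex minimization in Schatten classes

Let $S_q$ be the real Banach space of compact operators on $\ell_2$ with finite norm $(\operatorname{tr}|x|^q)^{1/q}$.

*Theorem 4:* Let $2<q<\infty$. Then $S_q$ has smoothness order $q$. Theorems 1 and 3 hold in $S_q$ for every $0<\beta<2$, and no resolvent method guarantees an exponent greater than $2$.

Proof. The space $S_q$ is $q$-uniformly convex [25], and $\Psi(x)=\operatorname{tr}|x|^q$ is twice Fréchet differentiable [26]. Condition (5) passes to subspaces. By the isometry

$$x\mapsto2^{-1/q}\begin{pmatrix}0&x\\x^*&0\end{pmatrix},$$

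it is enough to verify (8) for self-adjoint operators, with $\gamma=1-2/q$.

We first consider Hermitian matrices. All constants are independent of their size. The divided difference of $t\mapsto q|t|^{q-2}t$ at $(a,b)$ is comparable to $|a|^{q-2}+|b|^{q-2}$. The Daleckii–Krein formula [27] therefore gives

$$\Psi''(x)[d,d]\asymp H_x(d):=\operatorname{tr}(|x|^{q-2}d^2).\tag{27}$$

Let $x=\sum_ia_iP_i$ and $y=\sum_jb_jP_j'$ be spectral decompositions. Put $X=|x|^{q/2}\operatorname{sgn}x$ and $Y=|y|^{q/2}\operatorname{sgn}y$. Expanding the traces shows that each of $D_\Psi(x,y)$, $D_\Psi(y,x)$ and $\operatorname{tr}(X-Y)^2$ is comparable to

$$\sum_{i,j}(a_i-b_j)^2(|a_i|+|b_j|)^{q-2}\operatorname{tr}(P_iP_j').$$

Put $A=2Y^2$ and $B=2(X-Y)^2$. Then $X^2\le A+B$. Since $t\mapsto t^\gamma$ is operator monotone [27],

$$|x|^{q-2}=(X^2)^\gamma\le A^\gamma+\Delta,\qquad\Delta=(A+B)^\gamma-A^\gamma\ge0.$$

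McCarthy's inequality [25] states that $\operatorname{tr}(S+T)^p\ge\operatorname{tr}S^p+\operatorname{tr}T^p$ for $S,T\ge0$ and $p\ge1$. With $S=A^\gamma$, $T=\Delta$ and $p=1/\gamma$, it gives $\operatorname{tr}\Delta^{1/\gamma}\le\operatorname{tr}B$. By Hölder's inequality,

$$H_x(d)\lesssim H_y(d)+\min\{D_\Psi(x,y),D_\Psi(y,x)\}^\gamma\|d\|^2.\tag{28}$$

Inequality (28) extends to self-adjoint elements of $S_q$ by density. So does the integrated form of (27),

$$D_\Psi(x+td,x)\asymp t^2\int_0^1(1-u)H_{x+tud}(d)\,du.$$

Letting $t\to0$ gives (27) for these elements too. Thus (8) holds, and Lemma 4 shows that $S_q$ has order $q$.

We have $\alpha(q,q)=2$, so Theorems 1 and 3 apply for every $\beta<2$. Finally, the operators supported on one column form a Hilbert subspace of $S_q$. If $F=+\infty$ outside this subspace, a call in $S_q$ is a Hilbert space call at the point representing the restriction of $Jy$. The last assertion now follows from Theorem 2. ∎

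*Remark 3:* For $q>2$, both $S_q$ and the space of Theorem 2 with $s=2$ are $q$-uniformly convex and $2$-uniformly smooth. Their optimal exponents are $2$ and $1+2/q$, respectively. These two classical properties therefore do not determine the speed of resolvent methods in an individual space.

## V. CONCLUSION

For deterministic convex minimization by resolvents with bounded parameters, formula (3) is the optimal worst-case exponent over $q$-uniformly convex Banach spaces of smoothness order $s$. Every smaller exponent is compatible with strong convergence to the generalized $f$-projection onto a nonempty solution set. The bounds count resolvent evaluations and do not include the cost of the auxiliary projections. For $s>2$, we have not proved that the endpoint exponent itself is attained.
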